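# An Elementary Convergence Proof for Schedule Based Temporal Difference Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) algorithms estimate the value function of a policy from a single trajectory. Deb, Gandhi and Bhatnagar (2021) introduced three such algorithms, TD(λ)-schedule, GTD(λ)-schedule and TDC(λ)-schedule, and derived their almost sure convergence from general stability and convergence theorems for stochastic approximation with Markov noise. In this paper, we prove all three results by one short argument, under the same assumptions. A telescoping sum shows that the squared errors, weighted by the step-sizes, have a finite expected total. Expanding the cube of the error then gives convergence along almost every path. The proof uses no limiting differential equation, no Poisson equation and no martingale convergence theorem, and it is the same for one timescale and for two.

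## 1 Introduction

The prediction problem in Reinforcement Learning asks for the value function of a fixed policy. When the model is unknown, TD algorithms learn this function by moving an estimate towards a mixture of $n$-step returns. TD(λ) mixes the returns with geometric weights. The λ-schedule algorithms of Deb et al. (2021) let the user choose the weights.

The convergence of these algorithms is not immediate, for three reasons. The samples come from a Markov chain, so each update is biased given the past. The iterates are not projected, so they are not known in advance to be bounded. Finally, TDC(λ)-schedule runs on two timescales.

### 1.1 Motivation and Contributions

Existing proofs of results of this kind mostly take one of two routes. The ordinary differential equation (ODE) method, used by Deb et al. (2021), first proves that the iterates are bounded and then compares them with an ODE, once for each timescale. The martingale method modifies a Lyapunov function, or groups the iterations into blocks, until a supermartingale convergence theorem applies. Section 5 discusses both.

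We show that neither construction is needed. The iterates move slowly, so a bound on plain expectations already determines the behaviour of almost every path. This gives a single convergence criterion, Theorem 4.2, which we prove in full. The only outside result we quote is the geometric convergence of a finite Markov chain to equilibrium. Each algorithm then requires one inequality between quadratic forms.

Our Theorems 4.3, 4.4 and 4.5 are Theorems 4.3, 4.4 and 4.6 (repeated as 4.7) of Deb et al. (2021). As in their statements, the step-sizes need not be monotone or regular in any way. We also cover the importance-weighted traces explicitly.

## 2 On-policy TD(λ)-schedule

We recall the setting of Deb et al. (2021). A policy $\pi$ induces a Markov chain $\{s_t\}$ on a finite set $\mathcal S$, with rewards $R_{t+1}=r(s_t,s_{t+1})$ and discount factor $\gamma\in(0,1)$. The value of a state $s$ is approximated by $\phi(s)^T\theta$, where $\phi(s)\in\mathbb R^d$. We write $\phi_t=\phi(s_t)$.

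A *λ-schedule* is a sequence $\lambda_1,\lambda_2,\ldots$ in $[0,1]$ that vanishes after some index $L$. Put $\ell_k=\prod_{j=1}^k\gamma\lambda_j$, so that

$$\ell_0=1,\qquad 0\le \ell_k\le\gamma\ell_{k-1},\qquad \ell_{L+1}=0 .$$

With the TD error $\delta_t=R_{t+1}+(\gamma\phi_{t+1}-\phi_t)^T\theta_t$, the **TD(λ)-schedule** algorithm is

$$\theta_{t+1}=\theta_t+\alpha_t\delta_tz_t,\qquad z_t=\sum_{k=0}^{L}\ell_k\,\phi_{t-k}. \tag{1}$$

Terms with a negative time index are omitted.

## 3 Off-policy Gradient λ-schedule Algorithms

Now the actions $a_t$ are drawn from a finite set by a behaviour policy $\mu$, while $\pi$ remains the policy to be evaluated. With $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$, the trace becomes

$$z_t=\sum_{k=0}^{L}\ell_k\,\rho_{t-k}\cdots\rho_t\,\phi_{t-k}.$$

For $\mu=\pi$ this is the trace in (1). Both gradient algorithms maintain an auxiliary vector

$$w_{t+1}=w_t+\beta_t\big(\delta_tz_t-\phi_t\phi_t^Tw_t\big). \tag{2}$$

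**GTD(λ)-schedule** combines (2) with

$$\theta_{t+1}=\theta_t-\alpha_t(\gamma\phi_{t+1}-\phi_t)z_t^Tw_t, \tag{3}$$

and **TDC(λ)-schedule** combines (2) with

$$\theta_{t+1}=\theta_t+\alpha_t\big(\delta_tz_t-\phi_t\phi_t^Tw_t-(\gamma\phi_{t+1}-\phi_t)z_t^Tw_t\big). \tag{4}$$

The initial values $s_0,\theta_0,w_0$ are chosen before the trajectory is generated, with an arbitrary joint distribution.

## 4 Convergence Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $K$ denotes a finite deterministic constant that may change from line to line but never depends on a time index. The following assumptions are common to the three algorithms.

**Assumption 1.** The $\alpha_t$ are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Assumption 2.** The observed chain $\{s_t\}$ is irreducible and aperiodic.

**Assumption 3.** The matrix $\Phi$ with rows $\phi(s)^T$ has rank $d$.

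Let $P$ be the transition matrix of $\{s_t\}$. Under Assumption 2 the chain has a stationary distribution $d^\mu$ with positive entries, and there is $\kappa\in(0,1)$ such that

$$\sum_{s'}|P^m(s,s')-d^\mu(s')|\le K\kappa^m\qquad\text{for all } s\in\mathcal S,\ m\ge0 \tag{5}$$

(Levin and Peres, 2017, Theorem 4.9).

For $t\ge L$, let $X_t=(s_{t-L},a_{t-L},\ldots,s_t,a_t,s_{t+1})$. This window takes finitely many values. Let $\nu$ be its law when the chain is stationary, and let $\mathbb E_0$ denote stationary expectation. Let $\mathcal F_t$ be generated by $\theta_0,w_0,s_0,a_0,\ldots,a_{t-1},s_t$. Then $\theta_t$ and $w_t$ are $\mathcal F_t$-measurable, and for $L\le k\le t$,

$$\sum_y\big|\mathbb P(X_t=y\mid\mathcal F_k)-\nu(y)\big|\le K\kappa^{t-k}. \tag{6}$$

Indeed, if $t-k\ge L$, the two laws differ only through the law of the first entry $s_{t-L}$, so (5) applies with $m=t-k-L$. If $t-k<L$, the left side is at most $2\le2\kappa^{-L}\kappa^{t-k}$.

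Define

$$A(X_t)=z_t(\gamma\phi_{t+1}-\phi_t)^T,\qquad b(X_t)=R_{t+1}z_t,\qquad C(X_t)=\phi_t\phi_t^T,$$

so that $\delta_tz_t=A(X_t)\theta_t+b(X_t)$. Let $A,b,C$ be their means under $\nu$. The limit in all three theorems is

$$\theta^*=-A^{-1}b .$$

On-policy, which is the case in which Deb et al. define $A$, the next proposition shows that $A$ is invertible. Off-policy, invertibility is presupposed by the formula for $\theta^*$, and it is all that we require of $A$ (see Remark 1 in Appendix A1).

**Proposition 4.1.** *The matrix $C$ is positive definite. If $\mu=\pi$, then $\theta^TA\theta\le-(1-\gamma)\,\theta^TC\theta$ for all $\theta$.*

*Proof.* We have $\theta^TC\theta=\sum_sd^\mu(s)(\phi(s)^T\theta)^2$, which is positive for $\theta\ne0$ by Assumption 3.

Let $\mu=\pi$, and put $\chi_k=\mathbb E_0[(\phi_0^T\theta)(\phi_k^T\theta)]$. By the Cauchy–Schwarz inequality, $\chi_k\le\chi_0=\theta^TC\theta$. By stationarity,

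$$\theta^TA\theta=\sum_{k=0}^L\ell_k(\gamma\chi_{k+1}-\chi_k).$$

For $1\le k\le L+1$, the coefficient of $\chi_k$ is $\gamma\ell_{k-1}-\ell_k\ge0$. Replacing every $\chi_k$ by $\chi_0$ therefore gives the upper bound $-(1-\gamma)\chi_0\sum_k\ell_k\le-(1-\gamma)\chi_0$. ∎

### 4.1 Convergence of TD(λ)-schedule

We first prove the criterion that serves all three algorithms. It allows each coordinate its own step-size.

**Theorem 4.2.** *Consider the recursion*

$$x_{t+1}=x_t+\Gamma_tf_t(x_t,X_t),\qquad t\ge0,$$

*in a Euclidean space, where $X_t$ takes values in a finite set and $\Gamma_t,f_t$ are deterministic. Let $\nu$ be a distribution on that set, and put $\bar f_t(x)=\sum_y\nu(y)f_t(x,y)$. Assume the following.*

- **(B1)** *$\{x_t\}$ is adapted to a filtration $\{\mathcal F_t\}$ for which (6) holds whenever $0\le k\le t$, with some $\kappa\in(0,1)$.*
- **(B2)** *$\|f_t(0,y)\|\le K$ and $\|f_t(x,y)-f_t(x',y)\|\le K\|x-x'\|$ for all $t,x,x',y$.*
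- **(B3)** *$\Gamma_t$ is diagonal with positive entries $\sigma_{t,i}$. These satisfy $\sum_t\min_i\sigma_{t,i}=\infty$ and $\sum_t\sigma_t^2<\infty$, where $\sigma_t=\max_i\sigma_{t,i}$.*
- **(B4)** *There is $c>0$ such that $x^T\Gamma_t\bar f_t(x)\le-c\,x^T\Gamma_tx$ for all $t,x$.*

*Then $x_t\to0$ almost surely.*

*Proof.* Conditioning on an event $\{\|x_0\|\le M\}\in\mathcal F_0$ of positive probability preserves the hypotheses, and these events exhaust the sample space. So we may assume that $x_0$ is bounded. By (B2), each coordinate satisfies

$$|x_{t+1,i}-x_{t,i}|\le K\sigma_{t,i}(1+\|x_t\|). \tag{7}$$

In particular, each $x_t$ is a bounded random variable. Put

$$D_t=x_t^T\Gamma_tx_t=\sum_i\sigma_{t,i}\,x_{t,i}^2,\qquad m_t=1+\mathbb E\|x_t\|^2 .$$

*Step 1: the bias.* Let $N_t(x,y)=x^T\Gamma_t\big(f_t(x,y)-\bar f_t(x)\big)$. For each $x$, this function of $y$ has $\nu$-mean zero. By (B2),

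$$|N_t(x,y)-N_t(x',y)|\le K\sigma_t\|x-x'\|\,(1+\|x\|+\|x'\|).$$

Telescope along the past iterates:

$$N_t(x_t,y)=N_t(x_0,y)+\sum_{k<t}\Delta_{t,k}(y),\qquad \Delta_{t,k}(y)=N_t(x_{k+1},y)-N_t(x_k,y).$$

The function $\Delta_{t,k}$ is $\mathcal F_{k+1}$-measurable and has $\nu$-mean zero. By (7) and the boundedness of the step-sizes, $|\Delta_{t,k}(y)|\le K\sigma_t\sigma_k(1+\|x_k\|^2)$. Hence (B1) gives

$$\big|\mathbb E\,\Delta_{t,k}(X_t)\big|=\Big|\,\mathbb E\sum_y\Delta_{t,k}(y)\big(\mathbb P(X_t=y\mid\mathcal F_{k+1})-\nu(y)\big)\Big|\le K\kappa^{t-k}\sigma_t\sigma_km_k .$$

Conditioning on $\mathcal F_0$ in the same way gives $|\mathbb E\,N_t(x_0,X_t)|\le K\kappa^t$. Thus

$$\big|\mathbb E\,N_t(x_t,X_t)\big|\le K\kappa^t+K\sum_{k<t}\kappa^{t-k}\sigma_t\sigma_km_k. \tag{8}$$

*Step 2: squares.* Expanding the square and using (B4) and (7),

$$\|x_{t+1}\|^2\le\|x_t\|^2-2cD_t+2N_t(x_t,X_t)+K\sigma_t^2(1+\|x_t\|^2).$$

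Take expectations and apply (8). The last term above only adds the index $k=t$ to the sum in (8). Summing over $t<T$, we obtain

$$m_T+2c\sum_{t<T}\mathbb E D_t\le K\Big(1+\sum_{k<T}q_km_k\Big),\qquad q_k=\sum_{j\ge0}\kappa^j\sigma_k\sigma_{k+j}. \tag{9}$$

By the Cauchy–Schwarz inequality, $\sum_kq_k\le(1-\kappa)^{-1}\sum_k\sigma_k^2<\infty$.

Call the right side of the inequality in (9) $U_T$. Since $m_T\le U_T$, we have $U_{T+1}\le(1+Kq_T)U_T$, so $U_T$ is bounded. Therefore $\mathbb E\sum_tD_t<\infty$, and $\sum_tD_t<\infty$ almost surely.

*Step 3: cubes.* Fix a path on which $\sum_tD_t<\infty$, and let

$$W_t=1+\sum_i|x_{t,i}|^3 .$$

Since $D_t\ge\|x_t\|^2\min_i\sigma_{t,i}$, condition (B3) forces $\liminf_t\|x_t\|=0$. So $W_t\to1$ along a subsequence.

For $u,v\ge0$ we have $(u+v)^3\le u^3+3u^2v+3v^2(u+v)$. Take $u=|x_{t,i}|$, let $v$ be the right side of (7), and sum over $i$. Using $(1+\|x_t\|)^3\le KW_t$, we get

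$$W_{t+1}\le W_t+KD_t(1+\|x_t\|)+K\sigma_t^2(1+\|x_t\|)^3\le W_t\big(1+K(D_t+\sigma_t^2)\big).$$

Consequently, for every $t$,

$$\limsup_{T\to\infty}W_T\le W_t\exp\Big(K\sum_{k\ge t}(D_k+\sigma_k^2)\Big).$$

The right side tends to $1$ along the subsequence. Hence $W_T\to1$, that is, $x_T\to0$. ∎

In each application we restart the clock at a deterministic time $t_0\ge L$, so that (B1) is (6). The maps $f_t(\cdot,y)$ will be affine with uniformly bounded coefficients, which gives (B2). Only (B3) and (B4) remain to be checked.

**Theorem 4.3.** *Under Assumptions 1–3, the TD(λ)-schedule iterates (1) converge almost surely to $\theta^*=-A^{-1}b$.*

*Proof.* Take $x_t=\theta_t-\theta^*$, $\Gamma_t=\alpha_tI$ and $f_t(x,y)=A(y)(x+\theta^*)+b(y)$. Then $\bar f_t(x)=Ax$. Assumption 1 gives (B3), and Proposition 4.1 gives (B4). ∎

### 4.2 Convergence of GTD(λ)-schedule and TDC(λ)-schedule

The results of this subsection hold on-policy, and off-policy whenever $\theta^*$ is defined. Write $e=\theta-\theta^*$. The update direction in (2) and its mean are

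$$g(e,w,y)=A(y)(e+\theta^*)+b(y)-C(y)w,\qquad \bar g=Ae-Cw .$$

For each algorithm, a linear change of variables produces (B4). GTD(λ)-schedule uses proportional step-sizes.

**Assumption 4.** $\beta_t=\eta\alpha_t$ for a constant $\eta>0$.

**Theorem 4.4.** *Under Assumptions 1–4, the GTD(λ)-schedule iterates (2), (3) satisfy $(\theta_t,w_t)\to(-A^{-1}b,\,0)$ almost surely.*

*Proof.* The vector $\xi=(e,w)$ obeys $\xi_{t+1}=\xi_t+\alpha_tF(\xi_t,X_t)$, where

$$F(\xi,y)=\big(-A(y)^Tw,\ \eta\, g(e,w,y)\big),\qquad \bar F(\xi)=\big(-A^Tw,\ \eta(Ae-Cw)\big).$$

For $\varepsilon>0$, consider the symmetric matrix

$$Q=\begin{bmatrix}\eta I&-\varepsilon A^T\\-\varepsilon A&I\end{bmatrix}.$$

In the product $\xi^TQ\bar F(\xi)$ the terms $\pm\eta\,w^TAe$ cancel, leaving

$$\begin{aligned}\xi^TQ\bar F(\xi)&=-\eta\,w^TCw-\varepsilon\eta\|Ae\|^2+\varepsilon\|A^Tw\|^2+\varepsilon\eta\,(Ae)^TCw\\&\le-\eta\,w^TCw-\tfrac{\varepsilon\eta}{2}\|Ae\|^2+\varepsilon\big(\|A^Tw\|^2+\tfrac\eta2\|Cw\|^2\big).\end{aligned}$$

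Since $C$ is positive definite and $A$ is invertible, we can fix $\varepsilon$ so small that this form is negative definite and $Q$ is positive definite.

Take $x_t=Q^{1/2}\xi_t$, $\Gamma_t=\alpha_tI$ and $f_t(x,y)=Q^{1/2}F(Q^{-1/2}x,y)$. Then $x^T\bar f_t(x)=\xi^TQ\bar F(\xi)$, which gives (B4). Assumption 1 gives (B3). By Theorem 4.2, $\xi_t\to0$ almost surely. ∎

TDC(λ)-schedule uses two timescales.

**Assumption 5.** The $\beta_t$ are deterministic and positive, with $\sum_t\beta_t=\infty$, $\sum_t\beta_t^2<\infty$ and $\alpha_t/\beta_t\to0$.

**Theorem 4.5.** *Under Assumptions 1–3 and 5, the TDC(λ)-schedule iterates (2), (4) satisfy $(\theta_t,w_t)\to(-A^{-1}b,\,0)$ almost surely.*

*Proof.* The update direction in (4) is $h=g-A(y)^Tw$. Put $u=w-C^{-1}Ae$, and regard $g$ and $h$ as affine functions of $x=(e,u)$. The recursion has the form of Theorem 4.2, with

$$\Gamma_t=\begin{bmatrix}\alpha_tI&0\\0&\beta_tI\end{bmatrix},\qquad f_t=\Big(h,\ \ g-\frac{\alpha_t}{\beta_t}C^{-1}Ah\Big).$$

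The coefficients of $f_t$ are bounded because $\alpha_t/\beta_t$ is bounded. In the new variables,

$$\bar g=-Cu,\qquad\bar h=-A^TC^{-1}Ae-(A^T+C)u .$$

Both $C$ and $A^TC^{-1}A$ are symmetric and positive definite. Let $2c>0$ be a lower bound for their eigenvalues. Then

$$\begin{aligned}x^T\Gamma_t\bar f_t(x)&=\alpha_te^T\bar h+\beta_tu^T\bar g-\alpha_tu^TC^{-1}A\bar h\\&\le-2c\alpha_t\|e\|^2-2c\beta_t\|u\|^2+K\alpha_t\|u\|\,(\|e\|+\|u\|)\\&\le-c\alpha_t\|e\|^2-(2c\beta_t-K'\alpha_t)\|u\|^2,\end{aligned}$$

where $K'=K+K^2/(4c)$.

Choose $t_0\ge L$ such that $\alpha_t/\beta_t\le\min\{1,c/K'\}$ for all $t\ge t_0$. From that time on, the last line is at most $-c\,x^T\Gamma_tx$, which is (B4). Moreover, the smaller step-size is $\alpha_t$ and the larger is $\beta_t$, so Assumptions 1 and 5 give (B3). By Theorem 4.2, $e_t\to0$ and $u_t\to0$ almost surely, and hence $w_t\to0$ as well. ∎

## 5 Related Work and Conclusion

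The algorithms and the three convergence statements are due to Deb et al. (2021). Their proofs verify the hypotheses of two general ODE theorems, which we neither use nor reprove. The two-timescale theorem relies on extending the stability result of Lakshminarayanan and Bhatnagar (2017) to Markov noise, an extension that their Appendix A6 asserts without details. Mahadevan et al. (2026) later proved stability and convergence on two timescales under Markov noise, allowing nonlinear updates and noncompact noise. Their proof rescales the trajectories and applies the Arzelà–Ascoli theorem on each timescale, and then treats convergence separately.

The shortest earlier arguments we know of use the almost-supermartingale theorem of Robbins and Siegmund (1971). On one timescale, Qian et al. (2024) apply it along a chosen subsequence of times, an approach formalized by Zhang (2025). Liu et al. (2026) instead add a Poisson-equation correction to the Lyapunov function, in the spirit of the perturbed Lyapunov functions of Kushner and Yin (2003), and shift the result to keep it nonnegative. They cover finite-window TD algorithms and obtain rates, which we do not. Their theorem is stated for power-law step-sizes, and their drift bound contains $|\alpha_{t+1}-\alpha_t|$, which need not be summable under Assumption 1. On two timescales, Vidyasagar (2026) gives a supermartingale proof when the conditional bias is summable against the step-sizes, a condition that Markov samples generally violate. Our proof needs no corrector, no blocks and no supermartingale theorem.

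Several of its ingredients are borrowed.

- Proposition 4.1 is the negative definiteness argument of Tsitsiklis and Van Roy (1997), adapted to schedules by Deb et al. and written here in terms of correlations.
- Step 1 is related to the comparison of $x_t$ with the iterate one mixing time earlier (Bhandari et al., 2018; Srikant and Ying, 2019). Telescoping over the whole past, a familiar device for mixing sequences (Rio, 2017), removes the need to choose that lag.
- Deducing almost sure convergence from a finite expected sum and small increments appears in Mairal (2013, Lemma A.6). See Alacaoglu and Lyu (2023) for related arguments with dependent data. The use of a cube follows Tao's (1997) alternative to Barbălat's lemma in continuous time.
- The variable $u$ in Theorem 4.5 comes from singular perturbation theory and is used by Gupta et al. (2019) and Vidyasagar (2026). The small cross term in $Q$ is the classical way to make the energy of a damped oscillator strictly decreasing.

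Our contribution is the way these ideas are combined in Theorem 4.2. Mairal's lemma requires increments bounded by a constant times the step-size that weights the sum. Applied to $\|x_t\|^2$, this would call for bounded iterates and a single timescale. The sum of coordinate cubes removes both requirements, because its relative growth is controlled by $D_t+\sigma_t^2$, which Step 2 shows to be summable. Boundedness and convergence thus follow together, on any number of timescales. The argument does use bounded traces, and we leave open its extension to infinite off-policy schedules, whose traces may be unbounded.

## Appendix

### A1 Remarks on the assumptions

Neither remark is used in the proofs.

**Remark 1.** Off-policy, Assumptions 1–3 do not guarantee that $-A^{-1}b$ is defined. The standard two-state example for off-policy TD shows this. Let $\phi(1)=1$ and $\phi(2)=2$, and let action $j$ lead to state $j$. Let $\mu$ be uniform, let $\pi$ always choose action 2, and let every $\lambda_j$ be zero. Then

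$$A=\tfrac12\big[(2\gamma-1)+2(2\gamma-2)\big]=3\gamma-\tfrac52,$$

which vanishes at $\gamma=5/6$. Any off-policy statement with limit $-A^{-1}b$ must therefore presuppose that $A$ is invertible.

**Remark 2.** With step-sizes as general as those of Assumption 1, the mixing in (B1) cannot be weakened to uniqueness of the stationary distribution. Consider the periodic chain $X_t=(-1)^t$. Put $p_t=2+(-1)^t$ and $\alpha_t=p_t/(p_0+\cdots+p_t)$, which satisfies Assumption 1. The recursion $x_{t+1}=x_t+\alpha_t(X_t-x_t)$ has mean direction $-x$, and yet

$$x_{t+1}=\frac{\sum_{k\le t}p_kX_k}{\sum_{k\le t}p_k}\longrightarrow\frac12 .$$

The same step-sizes have $\sum_t|\alpha_{t+1}-\alpha_t|=\infty$. For an aperiodic chain, Theorem 4.2 covers them without change.
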